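# Low-Accuracy First-Order Bounds Nearly Match Exact Branch and Bound on Smoothed Mixed-Binary Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** First-order methods give cheap and safe bounds for branch and bound, but one missed pruning can cost an exponentially large subtree. We show that this is exceptional. Consider a feasible convex mixed-binary program with a bounded domain and Lipschitz inequality constraints. Perturb its binary costs and right-hand sides uniformly in intervals of length σ. With probability 1−δ, polynomially many Condat–Vũ iterations per node certify the optimal binary assignment. The number of branchings is at most 1+γ times that of exact branch and bound on the same instance, up to an additive term linear in the number of binary variables. No Slater point, anchor or multiplier bound is needed. The result covers branching rules that ignore the perturbation or depend smoothly on it, and it also holds for the smallest tree. Without the right-hand-side perturbation it fails. We give programs solved by the exact root relaxation on which the method needs exponentially many nodes, under every variable branching rule, if its iteration counts and dual steps are polynomially bounded.

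## 1 Introduction

Sparse regression, facility location and portfolio selection all combine binary decisions with convex objectives and constraints. We study such problems in the form

$$
\mathrm{OPT}(c,b):=\min_{\beta\in\mathbb R^p}\ P_c(\beta):=F(\beta)+g(\beta)+\langle c,x\rangle
\quad\text{s.t.}\quad h_l(\beta)\le b_l\ \ (l\in[m]),\quad x\in\{0,1\}^n. \tag{1}
$$

Here $x$ denotes the first $n$ coordinates of $\beta$, all functions are convex, and $F$ is smooth.

Branch and bound (BnB) solves (1) through a tree of convex relaxations. Pivi, Liu and Lodi [14] recently showed how to extract safe bounds from the infeasible iterates of a first-order method (FOM), and they report large speedups. Their convergence theorem concerns one relaxation that has a saddle point, and its constants depend on the distance to that point. Their upper bounds need a feasible anchor at the node.

This leaves open whether a modest number of iterations per node can replace exact solves over the *whole tree*. There are two obstacles. First, branching creates relaxations that are barely infeasible or barely prunable. A perturbation protects any single node, but a union bound over all $3^n$ nodes asks for exponentially high accuracy. Second, it is not enough that few leaves are difficult, because each of them may hide an exponentially large subtree.

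We overcome both obstacles by comparing instances rather than nodes. We construct a volume-preserving map on the perturbed data with the following property: every node that exact arithmetic discards before the map is discarded with a wide margin after it. Since the map nearly preserves the distribution, inaccuracy can enlarge the tree only slightly on average.

Our contributions are as follows.

1. We prove that, on perturbed instances, inverse-polynomial errors at all nodes change any monotone measure of search effort of at most exponential size by a factor close to one (Theorem 1).
2. We give a Condat–Vũ solver with a polynomial iteration budget per node. On perturbed instances it certifies the optimal assignment and nearly matches the exact tree, for rules that ignore the perturbation or depend smoothly on it (Theorem 2). A variant is quasi-polynomially competitive with exact BnB under *every* variable branching rule (Corollary 1).
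3. We prove an exponential trade-off between accuracy and tree size when the right-hand sides are not perturbed (Theorem 3).

## 2 Related Works

**Safe and Inexact Bounds.** Safe bounds from approximate dual solutions go back at least to Neumaier and Shcherbina [13]. Rothberg [16] and Hoen and Gleixner [11] study the effects of inexact solves empirically. Villuendas, Besançon and Malick [19] bound the final optimality gap when node bounds are estimated. Our question concerns the size of the tree. Our node routine averages the violation-based bound of [14], and its analysis is the ergodic argument of Chambolle and Pock [3].

**Tree Size and Its Instability.** Dey, Dubey and Molinaro prove polynomial tree sizes for random packing programs with a fixed number of constraints [6]. They also prove exponential sizes for a perturbed family [7]. We therefore compare with the exact tree instead of bounding it. Cheng and Basu [4] show that arbitrarily small changes in strong branching scores, or in the right-hand sides of cuts, can enlarge a tree exponentially. Theorem 1 shows that such jumps of the smallest tree are rare in our model. Theorem 3 is an instability of the second kind that survives a constant optimality gap and a perturbed objective.

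**Smoothed Analysis and Isolation.** Smoothed analysis [17] controls the conditioning of a single linear program [8]. The isolation lemma [12] and the gap bounds of Beier and Vöcking [2] show that logarithmically many bits separate the best *integer solution* from the others. They say nothing about fractional node relaxations. Our shift of the costs is the injection in Ta-Shma's proof of the isolation lemma [18], and the certifier in [2] uses a related shift. What is new here is that, combined with a shift of the right-hand sides, it gives a margin at all relaxations at once. This yields a comparison of two solvers on the same instance.

## 3 Preliminaries

### 3.1 Perturbation Model

Let $n\ge2$ and $m\ge1$. Fix nominal data $(\bar c,\bar b)$ for which (1) is feasible. The instance $\omega=(c,b)$ is drawn uniformly from
$$\Omega:=(\bar c,\bar b)+[0,\sigma]^{n+m}.$$
We assume the following.

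- $F$ is convex and $L$-smooth on $\mathbb R^p$.
- $g$ is proper, closed and convex. Its domain lies in a box $\mathcal B$ of diameter $D$ whose first $n$ sides are $[0,1]$.
- Each $h_l:\mathbb R^p\to\mathbb R$ is convex, and is $G$-Lipschitz within distance $D$ of $\mathcal B$, where $G>0$.
- For every $(c,b)\in\Omega$, the values of $P_c$ on $\operatorname{dom}g$ lie in an interval of length $\Delta>0$.

### 3.2 Branch and Bound and Node Relaxations

A *node* $\mathcal N$ fixes some binary variables. An *assignment* is a node that fixes all of them. A node *contains* the assignments that agree with it. Let $g_{\mathcal N}$ be $g$ plus the indicator of the fixings, and let
$$v_{\mathcal N}(c,b):=\min\{P_c(\beta):\ \beta\in\operatorname{dom}g_{\mathcal N},\ h(\beta)\le b\},$$
with $\min\emptyset=+\infty$. This value is nonincreasing in $b$ and cannot decrease when more variables are fixed.

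A *complete tree* branches on free variables until every leaf is an assignment. A *branching rule* generates one by choosing variable $j$ with probability $q(j\mid \text{path},\omega)$, where the path is the sequence of fixings from the root. The rule is *κ-smooth* if
$$q(j\mid\text{path},\omega)\le e^{\kappa\|\omega-\omega'\|_\infty}\,q(j\mid\text{path},\omega')\qquad\text{for all }\omega,\omega'\in\Omega .$$
Every rule that uses only the path and the nominal problem is $0$-smooth.

Let $B_{\rm ex}(\omega)$ be the expected number of nodes in the rule's complete tree with $v_{\mathcal N}(\omega)<\mathrm{OPT}(\omega)$. An exact solver that prunes by relaxation values must branch on all these nodes, even if it knows $\mathrm{OPT}$ in advance. Let $B^\star(\omega)$ be the minimum number of such nodes over all complete trees.

### 3.3 Live Nodes

Fix an accuracy $0<\varepsilon\le\Delta$ and put $\eta:=\varepsilon^2/\Delta\le\varepsilon$. The *live* and the *ε-live* nodes are
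$$
\begin{aligned}
\mathcal L(\omega)&:=\{\mathcal N:\ v_{\mathcal N}(c,b)\le \mathrm{OPT}(c,b)\},\\
\mathcal L_\varepsilon(\omega)&:=\{\mathcal N:\ v_{\mathcal N}(c,b+\eta\mathbf 1)\le \mathrm{OPT}(c,b-\eta\mathbf 1)+\varepsilon\}.
\end{aligned}
$$
The second definition lets every error work against the solver. The node may violate the constraints by $\eta$, the incumbent must satisfy them with slack $\eta$, and the comparison loses a further $\varepsilon$. Clearly $\mathcal L(\omega)\subseteq\mathcal L_\varepsilon(\omega)$, and both families contain the root.

We call $\omega$ *regular* if $b-\eta\mathbf 1\ge\bar b$, exactly one assignment is ε-live, and
$$\mathrm{OPT}(c,b-\eta\mathbf 1)\le\mathrm{OPT}(c,b)+\varepsilon .$$

## 4 Methodology

Proofs of all lemmas are in Appendix A.

### 4.1 Stability of the Search Tree

A *search cost* is a function $C(\mathcal S,\omega)\in[1,C_{\max}]$, defined for families $\mathcal S$ of nodes that contain the root. It must be nondecreasing in $\mathcal S$, and $\log C(\mathcal S,\cdot)$ must be $\Lambda$-Lipschitz in the norm $\|\cdot\|_\infty$. Examples with $\Lambda=0$ are the number of nodes of $\mathcal S$ in a fixed complete tree, and the minimum of this number over all complete trees.

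**Theorem 1.** *In the model of Section 3.1, let $0<\varepsilon\le\Delta$ and $\rho:=6(n+m)\varepsilon/\sigma$. Then $\omega$ is regular with probability at least $1-\rho$, and every search cost satisfies*
$$
0\le\mathbb E\,\log\frac{C(\mathcal L_\varepsilon(\omega),\omega)}{C(\mathcal L(\omega),\omega)}\le 2\rho\log C_{\max}+3\Lambda\varepsilon .
$$

**Remark 1.** Tree size enters only through its logarithm, which is $O(n)$. The theorem does not refer to any particular node solver, and its proof does not use convexity. An accuracy of order $\sigma/n$ is necessary for regularity. Indeed, take $P_c=\langle c,x\rangle$ with $\bar c=0$ and inactive constraints. A second assignment is then ε-live as soon as some $c_j\le\varepsilon$.

The proof rests on one lemma.

**Lemma 1 (Margins at All Nodes).** *There are sets $A'\subseteq A\subseteq\Omega$ with $\Pr(A)\ge1-\rho$ and $\Pr(A')\ge1-2\rho$, and a volume-preserving injection $\Psi:A\to\Omega$, such that:*

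*(a) for $\omega\in A$, the instance $\Psi(\omega)$ is regular and $\|\Psi(\omega)-\omega\|_\infty\le3\varepsilon$;*

*(b) for $\omega\in A'$, we have $\mathcal L_\varepsilon(\Psi(\omega))\subseteq\mathcal L(\omega)$.*

*Proof of Theorem 1.* The set $\Psi(A)$ consists of regular instances and has probability at least $1-\rho$.

Write $\phi_0(\omega)=\log C(\mathcal L(\omega),\omega)$ and $\phi_\varepsilon(\omega)=\log C(\mathcal L_\varepsilon(\omega),\omega)$. Then $0\le\phi_0\le\phi_\varepsilon\le\log C_{\max}$. Lemma 1 gives $\phi_\varepsilon(\Psi(\omega))\le\phi_0(\omega)+3\Lambda\varepsilon$ on $A'$. Splitting $\Omega$ into $\Psi(A')$ and its complement yields
$$
\mathbb E\phi_\varepsilon\le \mathbb E\big[\mathbf 1_{A'}\,\phi_\varepsilon\circ\Psi\big]+2\rho\log C_{\max}\le\mathbb E\phi_0+3\Lambda\varepsilon+2\rho\log C_{\max}.\qquad\blacksquare
$$

### 4.2 Safe Bounds with a Fixed Iteration Budget

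We use the Condat–Vũ method [5, 20]. Let $F_c=F+\langle c,x\rangle$. Let $K$ stack $m$ identity matrices, so that $\|K\|^2=m$, and let $\mathcal C=\prod_l\{\beta:h_l(\beta)\le b_l\}$. One iteration uses a gradient of $F$, a proximal step for $g_{\mathcal N}$, and one projection onto each constraint set. Set
$$
t:=\left\lceil\frac{6LD^2}{\varepsilon}+\frac{9GD\sqrt m\,\Delta^{3/2}}{\varepsilon^{5/2}}\right\rceil,\qquad
\tau:=\frac{12\Delta G^2}{\eta^2t},\qquad \alpha:=\frac1{L+\tau m}. \tag{2}
$$

> **Algorithm 1: Bound node $\mathcal N$ at right-hand side $b$**
>
> 1. If $\operatorname{dom}g_{\mathcal N}$ or $\mathcal C$ is empty, return $LB=+\infty$ and no point. Otherwise take $\beta^0\in\mathcal B$ and $\nu^0=0$.
> 2. For $i=1,\dots,t$ compute
> $$\begin{aligned}
> \beta^i&=\operatorname{prox}_{\alpha g_{\mathcal N}}\big(\beta^{i-1}-\alpha(\nabla F_c(\beta^{i-1})+K^\top\nu^{i-1})\big),\\
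> w^i&=\operatorname{proj}_{\mathcal C}\big(\nu^{i-1}/\tau+K(2\beta^i-\beta^{i-1})\big),\\
> \nu^i&=\nu^{i-1}+\tau\big(K(2\beta^i-\beta^{i-1})-w^i\big),\\
> u^i&=(\beta^{i-1}-\beta^i)/\alpha-\nabla F_c(\beta^{i-1})-K^\top\nu^{i-1},
> \end{aligned}$$
> and form the affine function
> $$\ell_i(\beta)=F_c(\beta^{i-1})+\langle\nabla F_c(\beta^{i-1}),\beta-\beta^{i-1}\rangle+g(\beta^i)+\langle u^i,\beta-\beta^i\rangle+\langle\nu^i,K\beta-w^i\rangle .$$
> 3. Return $\bar\beta=\frac1t\sum_i\beta^i$ and $LB=\min_{\beta\in\mathcal B}\frac1t\sum_i\ell_i(\beta)$.

The last step minimizes an affine function over a box and has a closed form. The next lemma does not require the node to be feasible or to have a saddle point.

**Lemma 2 (Node Guarantee).** *Algorithm 1 always returns $LB\le v_{\mathcal N}(c,b)$. If $b\ge\bar b$, then at least one of the following holds:*

*(a) $\bar\beta\in\operatorname{dom}g_{\mathcal N}$, $h(\bar\beta)\le b+\eta\mathbf 1$ and $P_c(\bar\beta)\le LB+\varepsilon/3$;*

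*(b) $LB>\sup_{\operatorname{dom}g}P_c+\varepsilon$.*

### 4.3 A First-Order Solver That Matches the Exact Tree

> **Algorithm 2: First-order branch and bound**
>
> 1. Set $U=+\infty$ and create the root.
> 2. Whenever a node $\mathcal N$ is created, obtain $LB_{\mathcal N}$ from Algorithm 1 at $b$. If $\mathcal N$ is an assignment, run Algorithm 1 again at $b-\eta\mathbf 1$. If the resulting point satisfies $h(\bar\beta)\le b$ and $P_c(\bar\beta)<U$, make it the incumbent and set $U=P_c(\bar\beta)$.
> 3. While some leaf that is not an assignment has $LB_{\mathcal N}\le U$, branch on such a leaf with the smallest bound.
> 4. Report success if there is an incumbent and every leaf other than its assignment has $LB_{\mathcal N}>U$.

A report of success proves, on every instance, that the incumbent's assignment is the unique optimal one. No gap tolerance is used. We also allow the rule to be evaluated inexactly: the solver may branch with any probabilities $\tilde q(j\mid\text{path},\omega)\le e^{\kappa\varepsilon}q(j\mid\text{path},\omega)$. Let $B_{\rm fo}(\omega)$ be its expected number of branchings. The expectations in $B_{\rm fo}$ and $B_{\rm ex}$ are over the branching choices only.

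**Theorem 2.** *In the model of Section 3.1, fix a κ-smooth rule and $\gamma,\delta\in(0,1]$. Run Algorithm 2 with the parameters (2) and*
$$
\varepsilon=\min\left\{\Delta,\ \frac{\gamma\delta}{70\,n\,\big((n+m)/\sigma+\kappa\big)}\right\}. \tag{3}
$$
*With probability at least $1-\delta$ over $\omega$, it reports success, its incumbent is exactly feasible with value at most $\mathrm{OPT}(\omega)+2\varepsilon$, and*
$$B_{\rm fo}(\omega)\le(1+\gamma)\big(B_{\rm ex}(\omega)+n+1\big).$$
*Apart from evaluating the rule, it spends at most $2t$ iterations per node.*

**Remark 2.** The budget $t$ is polynomial in $n,m,L,G,D,\Delta,\kappa,1/\sigma,1/\gamma,1/\delta$, where we may take $\Delta\ge1$. It does not depend on the size of the tree, and it has no explicit dependence on the number of continuous variables.

**Remark 3.** Smooth rules include a randomized form of strong branching. Score a variable by the smaller of the penalized values
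$$\min_{\operatorname{dom}g_{\mathcal N'}}\big[P_c+\lambda\max_l(h_l-b_l)_+\big]$$
of its two children $\mathcal N'$, and suppose these scores $s_j$ are finite. They are $(n+\lambda)$-Lipschitz in $\omega$. Choosing $j$ with probability proportional to $e^{s_j/\vartheta}$ therefore gives $\kappa=2(n+\lambda)/\vartheta$, and scores accurate to $\varepsilon$ suffice.

Two more lemmas prepare the proof. Write $\mathrm{OPT}^-:=\mathrm{OPT}(c,b-\eta\mathbf 1)$.

**Lemma 3 (Regular Instances).** *Let $\omega$ be regular, with ε-live assignment $x^\star$. Then $x^\star$ is optimal, and:*

*(a) every node with $LB_{\mathcal N}\le\mathrm{OPT}^-+2\varepsilon/3$ is ε-live;*

*(b) the second run at $x^\star$ returns a feasible point of value at most $\mathrm{OPT}^-+\varepsilon/3$.*

**Lemma 4 (No Ties).** *Almost surely, every complete tree has at most $n+1$ nodes with $v_{\mathcal N}(\omega)=\mathrm{OPT}(\omega)$.*

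*Proof of Theorem 2.* Suppose that $\omega$ is regular, and put $\theta=\mathrm{OPT}^-+\varepsilon/3$. Until the node $x^\star$ is created, some leaf that is not an assignment contains it. That leaf has a bound of at most $\mathrm{OPT}\le\min\{U,\theta\}$. So the search continues, and it selects only nodes with $LB_{\mathcal N}\le\theta$. Once $x^\star$ is created, $U\le\theta$ by Lemma 3(b). By Lemma 3(a), every node that is branched on is therefore ε-live.

Every assignment other than $x^\star$ has $LB>\theta\ge U$, again by Lemma 3(a). Hence the final incumbent belongs to $x^\star$ and the test in Step 4 succeeds. Regularity gives $U\le\mathrm{OPT}+4\varepsilon/3$.

Let $C(\mathcal S,\omega)$ be the expected number of nodes of $\mathcal S$ in the rule's complete tree. It is a sum, over paths ending in $\mathcal S$, of products of at most $n$ branching probabilities. Thus $C$ is a search cost with $C_{\max}=2^{n+1}$ and $\Lambda=n\kappa$. For the same reason, on regular instances,
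$$B_{\rm fo}(\omega)\le e^{n\kappa\varepsilon}\,C(\mathcal L_\varepsilon(\omega),\omega).$$
Lemma 4 gives $C(\mathcal L(\omega),\omega)\le B_{\rm ex}(\omega)+n+1$ almost surely.

Consider the nonnegative variable
$$X=n\kappa\varepsilon+\log\frac{C(\mathcal L_\varepsilon(\omega),\omega)}{C(\mathcal L(\omega),\omega)}.$$
By Theorem 1 and (3),
$$
\mathbb EX\le2\rho(n+1)\log2+4n\kappa\varepsilon\le17n\varepsilon\Big(\frac{n+m}\sigma+\kappa\Big)\le\frac{\gamma\delta}4 .
$$
Since $\log(1+\gamma)\ge\gamma/2$, Markov's inequality gives $\Pr(e^X>1+\gamma)\le\delta/2$. Regularity fails with probability at most $\rho\le\delta/2$. ∎

### 4.4 Comparison with Arbitrary Branching Rules

An exact solver may choose its variables in a discontinuous or history-dependent way. It still branches at least $B^\star(\omega)$ times, so we compare with this number.

**Corollary 1.** *In the model of Section 3.1, use (2) and (3) with $\kappa=0$. With probability at least $1-\delta$, both of the following hold.*

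*(a) There is a complete tree on which Algorithm 2 succeeds after at most $(1+\gamma)(B^\star(\omega)+n+1)$ branchings.*

*(b) A deterministic procedure that is given no branching rule certifies the optimal assignment with $(\Delta/\varepsilon)\,n^{O(\log(B^\star(\omega)+n))}$ calls to Algorithm 1.*

*Proof.* For (a), repeat the proof of Theorem 2 with the search cost $C(\mathcal S)=\min_{\mathcal T}|\mathcal T\cap\mathcal S|$, where $\mathcal T$ ranges over complete trees. With probability at least $1-\delta$, the instance is regular and $C(\mathcal L_\varepsilon(\omega))\le S:=(1+\gamma)(B^\star+n+1)$.

For (b), we use the recursion of Ehrenfeucht and Haussler [9]; see also [1, 10]. Work on the same event. Call a node *terminal* if it is an assignment or is not ε-live. Fixing more variables keeps a node terminal. Give a leaf rank $0$, and give a branching whose subtrees have ranks $r_1\ge r_2$ the rank $\max\{r_1,r_2+1\}$. A tree of rank $r$ has at least $2^r$ leaves. So the root has a tree of rank at most $\log_2(S+1)$ with terminal leaves. Restricting such a tree to a subnode does not increase its rank.

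Given a threshold $\theta$, define $\mathrm{Search}(\mathcal N,r)$ as follows.

- Succeed if $\mathcal N$ is an assignment or $LB_{\mathcal N}>\theta$. Otherwise fail if $r=0$.
- Call $\mathrm{Search}(\mathcal N',r-1)$ on the at most $2n$ possible children until one succeeds. Fail if none does.
- Return the result of $\mathrm{Search}(\mathcal N'',r)$ on the sibling of the successful child.

The largest number of calls satisfies $W_0=1$ and $W_r\le n+1+2n^2W_{r-1}$, so $W_r\le(4n^2)^r$. A successful search produces a tree. Apply Steps 2 and 4 of Algorithm 2 to its leaves.

Suppose that $\theta\in[\mathrm{OPT}^-+\varepsilon/3,\ \mathrm{OPT}^-+2\varepsilon/3]$. By Lemma 3(a), every terminal node passes the first test. By induction on the number of free variables, the search succeeds whenever $\mathcal N$ has a tree of rank at most $r$ with terminal leaves. In the tree it produces, the leaf containing $x^\star$ has a bound of at most $\theta$, so this leaf is $x^\star$ itself. All other leaves have bounds above $\theta$, and $U\le\theta$ by Lemma 3(b). Thus Step 4 succeeds.

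Finally, try $r=0,1,2,\dots$. For each $r$, try all $\theta$ on a grid of step $\varepsilon/3$ within $2\Delta$ of one value of $P_c$ on $\operatorname{dom}g$. Stop when Step 4 first succeeds. ∎

## 5 An Exponential Gap in the Worst Case

The perturbation of $b$ cannot be removed. This is so even when every infeasible binary point violates a constraint by at least $1$ and a constant optimality gap is allowed.

**Theorem 3.** *For every $k\ge1$ there is a binary linear program with $n=2k+1$ variables, $m=k+1$ constraints, nominal coefficients in $\{0,\pm1\}$ and $b=0$, such that the following hold for every cost perturbation in $[0,1/(4n)]^n$.*

*(a) The root relaxation has an integral optimal solution, and $\mathrm{OPT}=0$.*

*(b) For any $\eta>0$, every variable branching tree whose leaves all satisfy $v_{\mathcal N}(c,\eta\mathbf 1)\ge-1/2$ has at least $2^k/(1+1/\eta)$ leaves.*

*(c) Suppose each node runs at most $t$ iterations of Algorithm 1, with arbitrary primal steps and with dual steps at most $\tau$. The dual iterate may start at zero or be inherited from the parent. Every variable branching tree whose leaves all have $LB\ge-1/2$ has at least*
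$$\frac{2^k}{1+8m\sqrt n\,(n+1)\,\tau t}$$
*leaves.*

*Proof.* Use binary variables $x_0$ and $y_i,y_i'$ for $i\in[k]$. Write $z_i=y_i-y_i'$ and $S_i=z_1+\dots+z_i$, with $S_0=0$. The nominal program is
$$\min\ -x_0\quad\text{s.t.}\quad z_i\le S_{i-1}\ \ (i\in[k]),\qquad x_0\le S_k,$$
and $g$ is the indicator of $[0,1]^n$. The constraints give $S_i\le2S_{i-1}$, so $x_0\le S_k\le0$ in the relaxation. The perturbed objective is then nonnegative and the origin is optimal. This proves (a).

For (b) and (c), we walk down the tree at random, in the manner of [15]. Set $x_0=1$ when it is branched on. Toss a fair coin for the first variable branched on in each pair $(y_i,y_i')$, and give the second variable the same value. A leaf that the walk can reach, and that has $r$ untouched pairs, is reached with probability $2^{r-k}$. So if all such leaves satisfy $2^r\le Z$, the tree has at least $2^k/Z$ leaves.

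Consider such a leaf with $r\ge1$, and put $\eta_r=1/(2^r-1)$. Define a point $\beta^\circ$ as follows. Set $x_0=1$. Make the two variables of each touched pair equal, consistently with the fixings. On the $j$-th untouched pair set $(y_i,y_i')=(2^{j-1}\eta_r,0)$. Then $S_k=1$, each constraint is violated by at most $\eta_r$, and $P_c(\beta^\circ)\le-3/4$. In (b) this forces $\eta_r>\eta$, that is, $2^r<1+1/\eta$.

In (c), we have $0\in\mathcal C$, so
$$\|\nu^i\|\le\|\nu^{i-1}\|+\tau\|K(2\beta^i-\beta^{i-1})\|\le\|\nu^{i-1}\|+2\tau\sqrt{mn}.$$
All dual iterates therefore have norm at most $R:=2\sqrt{mn}\,(n+1)\tau t$. Every constraint row has norm at least one, so $\operatorname{dist}(K\beta^\circ,\mathcal C)\le\sqrt m\,\eta_r$. Since $\nu^i$ is normal to $\mathcal C$ at $w^i$, convexity gives
$$\ell_i(\beta^\circ)\le P_c(\beta^\circ)+R\sqrt m\,\eta_r .$$
Thus $LB\ge-1/2$ requires $R\sqrt m\,\eta_r\ge1/4$, that is, $2^r\le1+4R\sqrt m$. Both bounds on $2^r$ also hold when $r=0$. ∎

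By (b), perturbing the right-hand sides of this program also makes the exact tree large. Theorem 2 compares the two solvers on the same perturbed instance. It does not say that perturbation preserves the nominal tree.

## 6 Conclusion

Exact relaxations can save exponentially many nodes over low-accuracy bounds. For bounded convex mixed-binary programs with inequality constraints, this advantage disappears with high probability once the binary costs and the right-hand sides are slightly perturbed. A fixed polynomial budget of Condat–Vũ iterations then certifies the optimal assignment with almost the same tree.

The factor $1+\gamma$ is achieved algorithmically only for smooth rules. Against deterministic strong branching we obtain only the quasi-polynomial guarantee of Corollary 1. Equality constraints are covered only when they are handled inside $g$. The budget (2) is a worst-case bound, and we have not evaluated it experimentally.

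## References

[1] P. Beame and T. Pitassi. Simplified and improved resolution lower bounds. *FOCS*, 1996.

[2] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.* 35, 2006.

[3] A. Chambolle and T. Pock. On the ergodic convergence rates of a first-order primal–dual algorithm. *Math. Program.* 159, 2016.

[4] H. Cheng and A. Basu. Theoretical challenges in learning for branch-and-cut. arXiv:2601.23249.

[5] L. Condat. A primal–dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms. *J. Optim. Theory Appl.* 158, 2013.

[6] S. S. Dey, Y. Dubey and M. Molinaro. Branch-and-bound solves random binary IPs in polytime. arXiv:2007.15192.

[7] S. S. Dey, Y. Dubey and M. Molinaro. Lower bounds on the size of general branch-and-bound trees. arXiv:2103.09807.

[8] J. Dunagan, D. Spielman and S.-H. Teng. Smoothed analysis of condition numbers and complexity implications for linear programming. *Math. Program.* 126, 2011.

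[9] A. Ehrenfeucht and D. Haussler. Learning decision trees from random examples. *Inform. and Comput.* 82, 1989.

[10] O. Kullmann. Investigating a general hierarchy of polynomially decidable classes of CNF's based on short tree-like resolution proofs. ECCC TR99-041.

[11] A. Hoen and A. Gleixner. Analyzing the numerical correctness of branch-and-bound decisions for mixed-integer programming. arXiv:2412.14710.

[12] K. Mulmuley, U. Vazirani and V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica* 7, 1987.

[13] A. Neumaier and O. Shcherbina. Safe bounds in linear and mixed-integer linear programming. *Math. Program.* 99, 2004.

[14] F. Pivi, J. Liu and A. Lodi. First-order primal-dual repairs for scalable branch and bound. arXiv:2610.26509.

[15] P. Pudlák and R. Impagliazzo. A lower bound for DLL algorithms for k-SAT. *SODA*, 2000.

[16] E. Rothberg. Using a MIP solver as a PDHG-based MIP heuristic. arXiv:2607.14483.

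[17] D. Spielman and S.-H. Teng. Smoothed analysis of algorithms. *J. ACM* 51, 2004.

[18] N. Ta-Shma. A simple proof of the isolation lemma. ECCC TR15-080.

[19] H. Villuendas, M. Besançon and J. Malick. First-order methods for Wasserstein distributionally robust mixed-integer optimization. arXiv:2607.11460.

[20] B. C. Vũ. A splitting algorithm for dual monotone inclusions involving cocoercive operators. *Adv. Comput. Math.* 38, 2013.

## Appendix A: Proofs of the Lemmas

### A.1 Proof of Lemma 1

The functions $v_{\mathcal N}$ are lower semicontinuous, so all sets below are measurable.

**The set $A$.** Let $A$ consist of all $(c,b)\in\Omega$ such that

1. every $c_j$ is at distance at least $3\varepsilon$ from both ends of its interval;
2. $b-2\eta\mathbf 1\ge\bar b$;
3. $\mathrm{OPT}(c,b-2\eta\mathbf 1)\le\mathrm{OPT}(c,b)+\varepsilon$.

Conditions 1 and 2 fail with probability at most $6n\varepsilon/\sigma$ and $2m\eta/\sigma$, respectively.

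For condition 3, fix $c$. Let $Q$ be the cube of right-hand sides with its uniform probability measure, and let $Q'\subseteq Q$ be the set where condition 2 holds. The function $\varphi(b)=\mathrm{OPT}(c,b)-\inf_{\operatorname{dom}g}P_c$ is nonincreasing and takes values in $[0,\Delta]$ on $Q$. Hence
$$
\int_{Q'}\big(\varphi(b-2\eta\mathbf 1)-\varphi(b)\big)\le\int_Q\varphi-\int_{Q'}\varphi\le\frac{2m\eta\Delta}\sigma=\frac{2m\varepsilon^2}{\sigma}.
$$
The integrand is nonnegative. By Markov's inequality, condition 2 holds and condition 3 fails with probability at most $2m\varepsilon/\sigma$. Altogether, $\Pr(A)\ge1-\rho$.

**The map.** For $\omega=(c,b)\in A$, let $\tilde x$ be the lexicographically first optimal assignment of $(c,b-2\eta\mathbf 1)$. Define
$$s=\mathbf 1-2\tilde x,\qquad c^+=c+3\varepsilon s,\qquad \Psi(\omega)=(c^+,\,b-\eta\mathbf 1).$$
Then $\Psi(\omega)\in\Omega$ and $\|\Psi(\omega)-\omega\|_\infty\le3\varepsilon$.

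Put $a=3\varepsilon\langle s,\tilde x\rangle$. For $x\in[0,1]^n$ we have $P_{c^+}(\beta)=P_c(\beta)+a+3\varepsilon\|x-\tilde x\|_1$. If $\mathcal N$ does not contain $\tilde x$, then $\|x-\tilde x\|_1\ge1$ throughout its relaxation. So, for every right-hand side $b'$,
$$
v_{\tilde x}(c^+,b')=v_{\tilde x}(c,b')+a,\qquad
v_{\mathcal N}(c^+,b')\ge v_{\mathcal N}(c,b')+a+3\varepsilon\quad\text{if }\tilde x\notin\mathcal N. \tag{4}
$$

**Volume preservation.** By (4), $\tilde x$ is the unique optimal assignment of $(c^+,b-2\eta\mathbf 1)$. It can therefore be read off from $\Psi(\omega)$, which then determines $\omega$. So $\Psi$ is injective. It is a translation on each of the finitely many sets where $\tilde x$ is constant, and hence it preserves volume.

**Margins.** By (4) and condition 3,
$$\mathrm{OPT}(c^+,b-2\eta\mathbf 1)=\mathrm{OPT}(c,b-2\eta\mathbf 1)+a\le\mathrm{OPT}(\omega)+a+\varepsilon. \tag{5}$$
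Let $\mathcal N$ be ε-live at $\Psi(\omega)$. This means that $v_{\mathcal N}(c^+,b)\le\mathrm{OPT}(c^+,b-2\eta\mathbf 1)+\varepsilon$. Combining (4) and (5) gives
$$v_{\mathcal N}(\omega)\le\mathrm{OPT}(\omega)-\varepsilon\qquad\text{if }\tilde x\notin\mathcal N. \tag{6}$$

**Part (a).** No assignment can satisfy the inequality in (6). Optimal assignments are always ε-live. So $\tilde x$ is the only ε-live assignment at $\Psi(\omega)$, and it is optimal there. Consequently
$$\mathrm{OPT}(\Psi(\omega))=v_{\tilde x}(c,b-\eta\mathbf 1)+a\ge\mathrm{OPT}(\omega)+a.$$
Together with (5) and condition 2, this shows that $\Psi(\omega)$ is regular.

**Part (b).** Let $A'=A\cap\Psi(A)$, so that $\Pr(A')\ge1-2\rho$. Every $\omega\in A'$ is itself regular, by part (a). The assignment $\tilde x$ is ε-live at $\omega$, because
$$v_{\tilde x}(c,b+\eta\mathbf 1)\le v_{\tilde x}(c,b-2\eta\mathbf 1)\le\mathrm{OPT}(\omega)+\varepsilon\le\mathrm{OPT}(c,b-\eta\mathbf 1)+\varepsilon .$$
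By regularity, $\tilde x$ is optimal at $\omega$, so every node containing it is live at $\omega$. All other nodes of $\mathcal L_\varepsilon(\Psi(\omega))$ are live at $\omega$ by (6). ∎

### A.2 Proof of Lemma 2

The claim is clear if the algorithm stops in Step 1. Otherwise $u^i\in\partial g_{\mathcal N}(\beta^i)$, and $\nu^i$ is normal to $\mathcal C$ at $w^i$. Hence $\ell_i\le P_c$ at every feasible point of the relaxation, and $LB\le v_{\mathcal N}(c,b)$.

Let $z^i=(\beta^i,\nu^i)$ and
$$M=\begin{pmatrix}I/\alpha&-K^\top\\-K&I/\tau\end{pmatrix}.$$
From $2|\langle K\beta,\nu\rangle|\le\tau m\|\beta\|^2+\|\nu\|^2/\tau$ and $1/\alpha=L+\tau m$ we obtain
$$L\|\beta\|^2\le\|(\beta,\nu)\|_M^2\le2\|\beta\|^2/\alpha+2\|\nu\|^2/\tau. \tag{7}$$
The updates give $(\nabla\ell_i,\ w^i-K\beta^i)=M(z^{i-1}-z^i)$. Smoothness gives
$$\ell_i(\beta^i)\ge P_c(\beta^i)+\langle\nu^i,K\beta^i-w^i\rangle-\tfrac L2\|\beta^i-\beta^{i-1}\|^2 .$$
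Thus, for every $z=(\beta,\nu)$,
$$
\begin{aligned}
P_c(\beta^i)+\langle\nu,K\beta^i-w^i\rangle-\ell_i(\beta)
&\le\tfrac L2\|\beta^i-\beta^{i-1}\|^2+\langle M(z^{i-1}-z^i),z^i-z\rangle\\
&\le\tfrac12\|z^{i-1}-z\|_M^2-\tfrac12\|z^i-z\|_M^2,
\end{aligned}
$$
where the last step uses the left inequality in (7).

Average over $i$, and let $\bar w\in\mathcal C$ be the mean of the $w^i$. Choose $\beta\in\mathcal B$ attaining $LB$. Convexity of $P_c$ and the right inequality in (7) give, for all $\nu$,
$$P_c(\bar\beta)+\langle\nu,K\bar\beta-\bar w\rangle-\frac{\|\nu\|^2}{\tau t}\le LB+\frac{D^2}{\alpha t}.$$
By (2),
$$\frac{D^2}{\alpha t}=\frac{LD^2}t+\frac{12m\Delta G^2D^2}{\eta^2t^2}\le\frac\varepsilon6+\frac{12\varepsilon}{81}\le\frac\varepsilon3 .$$
Maximizing over $\nu$ yields
$$P_c(\bar\beta)+\frac{3\Delta G^2}{\eta^2}\|K\bar\beta-\bar w\|^2\le LB+\frac\varepsilon3. \tag{8}$$

We have $\bar\beta\in\operatorname{dom}g_{\mathcal N}$ by convexity. If $h(\bar\beta)\le b+\eta\mathbf 1$, then (8) gives (a).

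Otherwise $h_l(\bar\beta)>b_l+\eta$ for some $l$. Since $b\ge\bar b$, the set $\{h_l\le b_l\}$ meets $\mathcal B$. The projection of $\bar\beta$ onto this set therefore lies within distance $D$ of $\mathcal B$, and the Lipschitz bound gives $\|K\bar\beta-\bar w\|>\eta/G$. Then (8) gives $LB>P_c(\bar\beta)+3\Delta-\varepsilon/3$. This implies (b), because $\varepsilon\le\Delta$. ∎

### A.3 Proof of Lemma 3

Any optimal assignment of $(c,b)$ or of $(c,b-\eta\mathbf 1)$ is ε-live, so it equals $x^\star$. Since $b-\eta\mathbf 1\ge\bar b$, we also have $\mathrm{OPT}^-\le\sup_{\operatorname{dom}g}P_c$.

For (a), the hypothesis excludes case (b) of Lemma 2. Case (a) of that lemma gives
$$v_{\mathcal N}(c,b+\eta\mathbf 1)\le LB_{\mathcal N}+\varepsilon/3\le\mathrm{OPT}^-+\varepsilon.$$

For (b), the run at $b-\eta\mathbf 1$ returns $LB\le v_{x^\star}(c,b-\eta\mathbf 1)=\mathrm{OPT}^-$. Again case (a) of Lemma 2 applies, so $h(\bar\beta)\le b$ and $P_c(\bar\beta)\le\mathrm{OPT}^-+\varepsilon/3$. ∎

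### A.4 Proof of Lemma 4

Suppose that a node $\mathcal N$ does not contain an assignment $x$. Then they fix some variable $j$ to different values. Finiteness of $v_{\mathcal N}$ and $v_x$ does not depend on $c$. When both are finite, increasing $c_j$ raises one of them at unit rate and leaves the other unchanged. Hence $\Pr(v_{\mathcal N}=v_x<\infty)=0$.

There are finitely many such pairs. So, almost surely, every node with $v_{\mathcal N}=\mathrm{OPT}$ contains a given optimal assignment. A complete tree has exactly $n+1$ nodes that contain this assignment. ∎
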